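\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\rmT}{\mathrm{T}}
\newcommand{\mT}{m_{\mathrm{T}}}
\newcommand{\LF}{L_{\mathrm{FFN}}}
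\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ReLU}{ReLU}

\title{A Short Proof for In-Context Learning on Manifolds:\\ Bridging Attention to Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Hsu, Lai and Liao bounded the generalization error of transformers trained for in-context regression of $\alpha$-H\"older functions on a $d$-dimensional manifold. This paper gives a short proof of their theorem, for the same network class and the same empirical risk minimizer. We implement Gaussian kernel regression exactly with three attention heads and no feed-forward computation. We then replace the bias--variance analysis of the kernel estimator by one deterministic entropy inequality, which bounds the prediction error in terms of the distance from the query to its nearest example. An exponential moment over a finite cover handles the training error. The resulting bound is also sharper. The rate in the prompt length $n$ improves from $n^{-2\alpha/(2\alpha+d)}\log^{1+3d/2}n$ to $n^{-2\alpha/d}$, and the rate in the number of tasks $\Gamma$ improves from $\Gamma^{-1/2}$ to $\Gamma^{-1}$ up to logarithms.
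\end{abstract}

\section{Introduction}

A trained transformer \citep{vaswani} can often solve a new task from a few examples placed in its input, with its weights held fixed \citep{brown}. This behavior is called in-context learning (ICL). Its statistical theory asks how the prediction error decreases with the number $n$ of examples in the prompt and the number $\Gamma$ of tasks seen in training.

\citet{shen} answered this question for noiseless observations of $\alpha$-H\"older functions, $0<\alpha\le1$, on a compact $d$-dimensional manifold $\cM\subset\RR^D$. Their Theorem~1 bounds the mean squared error of the empirical risk minimizer over a class of five-block transformers by
\begin{equation}\label{eq:source}
C_1\,nD^3\Gamma^{-\frac12}\sqrt{\log(nD\Gamma)}+C_2\,n^{-\frac{2\alpha}{2\alpha+d}}\log^{1+\frac{3d}{2}}n .
\end{equation}
Their idea, which we keep, is to compare the minimizer with a transformer that computes a Gaussian kernel estimator.

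Our main observation is that this estimator need not be compared with its population version. For any points $\xb_1,\dots,\xb_{n+1}$, the normalized weights $w_i\propto\exp(-\|\xb_i-\xb_{n+1}\|^2/h^2)$ satisfy
\begin{equation}\label{eq:key}
\sum_{i=1}^n w_i\|\xb_i-\xb_{n+1}\|^2\le\min_{i\le n}\|\xb_i-\xb_{n+1}\|^2+h^2\log n ,
\end{equation}
because their entropy is at most $\log n$. Since the labels are exact, the only random quantity left to estimate is a nearest-neighbor distance. Each of the three parts of the proof of \eqref{eq:source} becomes shorter:

\smallskip
$\bullet$ \textbf{Three Attention Heads.} The original network moves one scalar per head, using $2nD+2n+1$ heads and three auxiliary lemmas (interaction, gating and decrementing). Here one head copies all the examples, one computes all their squared norms, and one averages.

$\bullet$ \textbf{No Bias--Variance Analysis of the Kernel.} Inequality \eqref{eq:key} removes the Gaussian integrals over $\cM$ and all concentration estimates for the numerator and denominator of the estimator.

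$\bullet$ \textbf{No Chaining.} One exponential moment replaces symmetrization, Dudley's integral and Hoeffding's inequality. The Lipschitz estimate behind the cover follows from four elementary rules.

\smallskip
The only nonelementary inputs are two standard facts about manifolds of positive reach, both of which the original proof also uses.

\textbf{Organization.} Sections~\ref{sec:pre} and~\ref{sec:icl} fix the setting. Section~\ref{sec:bridge} describes the network, Section~\ref{sec:bound} states the error bounds, and Section~\ref{sec:roadmap} assembles the proof. Earlier work and limitations are discussed in Sections~\ref{sec:related} and~\ref{sec:conclude}. Appendix~\ref{app} contains all remaining proofs.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix, $I$ for the identity matrix, and $\one\{\cdot\}$ for an indicator. The letter $C$ denotes absolute constants.

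\section{Preliminaries}\label{sec:pre}

\textbf{Manifolds and H\"older Functions.} Throughout, $\cM\subset\RR^D$ is a compact smooth submanifold without boundary, of dimension $d\ge1$, with geodesic distance $d_\cM$. Its reach $\tau_\cM$ is the supremum of the $r$ such that every point within distance $r$ of $\cM$ has a unique nearest point in $\cM$. A function $f$ on $\cM$ is \emph{$\alpha$-H\"older with constant $L$} if $|f(\xb)-f(\xb')|\le L\,d_\cM(\xb,\xb')^\alpha$ for all $\xb,\xb'\in\cM$.

Let $\omega_d$ be the volume of the unit ball of $\RR^d$. For $\xb,\xb'\in\cM$,
\begin{align}
d_\cM(\xb,\xb')&\le2\|\xb-\xb'\| &&\text{if }\|\xb-\xb'\|\le\tau_\cM/4,\label{eq:geo}\\
\vol\{\zb\in\cM:\|\zb-\xb\|\le r\}&\ge2^{-d}\omega_dr^d&&\text{if }0<r\le\tau_\cM/4.\label{eq:vol}
\end{align}
These are weakened forms of Proposition~6.3 and Lemma~5.3 of \citet{nsw}, whose right-hand sides are $\tau_\cM\bigl(1-\sqrt{1-2\|\xb-\xb'\|/\tau_\cM}\bigr)$ and $\cos^d(\arcsin\frac{r}{2\tau_\cM})\,\omega_dr^d$.

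\textbf{Attention and Transformer Blocks.} Let $H$ be a matrix with columns (tokens) $\zb_1,\dots,\zb_\ell$. An attention head with square weight matrices $Q,K,V$ returns $VH\sigma((KH)^\top QH)$. We call $\langle Q\zb_t,K\zb_k\rangle$ the \emph{score} of the pair $(t,k)$. For ReLU and softmax activation, column $t$ of the output is respectively
\[
\sum_{k=1}^{\ell}\ReLU(\langle Q\zb_t,K\zb_k\rangle)V\zb_k
\qquad\text{and}\qquad
\frac{\sum_{k\in J}e^{\langle Q\zb_t,K\zb_k\rangle}V\zb_k}{\sum_{k\in J}e^{\langle Q\zb_t,K\zb_k\rangle}},
\]
where $J$ is a fixed set of unmasked positions. Write ${\rm MHA}(H)$ for a sum of heads. A transformer block maps $H$ to $H'+{\rm FFN}(H')$, where $H'=H+{\rm MHA}(H)$ and ${\rm FFN}$ is a ReLU feed-forward network applied to each token.

\section{In-Context Regression on a Manifold}\label{sec:icl}

\textbf{Problem Setup.} We follow the model of \citet{shen}. A task consists of a function $f\sim\rho_f$ and, independently, i.i.d.\ points $\xb_1,\dots,\xb_{n+1}\sim\rho_\xb$ on $\cM$. With $y_i=f(\xb_i)$, its prompt is $\fs=\{\xb_1,y_1,\dots,\xb_n,y_n;\xb_{n+1}\}$ and its target is $y_{n+1}$. The training set $\fS$ consists of $\Gamma$ independent copies $(\fs^\gamma,y^\gamma_{n+1})$ of this pair. The empirical and population risks of a predictor $\rmT$ are
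\[
\cR_{n,\Gamma}(\rmT)=\frac1\Gamma\sum_{\gamma=1}^\Gamma\bigl(\rmT(\fs^\gamma)-y^\gamma_{n+1}\bigr)^2,
\qquad
\cE(\rmT)=\EE\bigl(\rmT(\fs)-y_{n+1}\bigr)^2 .
\]
Let $\hat\rmT$ be any measurably chosen minimizer of $\cR_{n,\Gamma}$ over the class $\cT$ below. We wish to bound $\cR_n(\hat\rmT)=\EE_\fS\,\cE(\hat\rmT)$.

\textbf{Transformer Network Class.} Put $\ell=2n+1$ and $\cI_k=(\cos\frac{k\pi}{2\ell},\sin\frac{k\pi}{2\ell})^\top$. The prompt is embedded as
\begin{equation}\label{eq:H}
H=\begin{bmatrix}
\xb_1&\cdots&\xb_n&\xb_{n+1}&\zero&\cdots&\zero\\
y_1&\cdots&y_n&0&0&\cdots&0\\
0&\cdots&0&0&0&\cdots&0\\
\cI_1&\cdots&\cI_n&\cI_{n+1}&\cI_{n+2}&\cdots&\cI_\ell\\
1&\cdots&1&1&1&\cdots&1
\end{bmatrix}\in\RR^{(D+5)\times\ell}.
\end{equation}

\begin{definition}[Transformer Network Class]
Given integers $\mT,\LF\ge1$ and $R,\kappa>0$, the class $\cT$ consists of the following networks $\rmT$. Five blocks are applied to \eqref{eq:H}, with ReLU attention in the first four and softmax attention in the fifth, and entry $(D+1,n+1)$ is returned. Each block has at most $\mT$ heads and an FFN with at most $\LF$ layers of width at most $D+5$. All weights and biases lie in $[-\kappa,\kappa]$. Finally, $|\rmT(\fs)|\le R$ on all \emph{admissible} prompts, meaning those with all $\xb_i\in\cM$ and $|y_i|\le R$.
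\end{definition}

\citet{shen} define the class without a mask and use $J=\{n+2,\dots,\ell\}$ in their construction. To cover both conventions, we fix any $J$ with $\{n+2,\dots,\ell\}\subset J\subset\{1,\dots,\ell\}$. Our proofs also apply unchanged if the output bound is required for all $\xb_i\in\RR^D$.

\section{Bridging Attention to Nearest Neighbors}\label{sec:bridge}

\textbf{Constructing a Soft Nearest-Neighbor Rule.} Once the examples have been copied into the last $n$ tokens, token $k$ carries the pair
\[
(\tilde\xb_k,\tilde y_k)=\begin{cases}(\xb_i,y_i)&\text{if }k\in\{i,\,n+1+i\}\text{ with }1\le i\le n,\\(\xb_{n+1},0)&\text{if }k=n+1.\end{cases}
\]
Define penalized squared distances and weights by
\begin{equation}\label{eq:w}
\Delta_k=\|\tilde\xb_k-\xb_{n+1}\|^2+\one\{k\le n+1\},\qquad
w_k=\frac{e^{-\Delta_k/h^2}}{\sum_{j\in J}e^{-\Delta_j/h^2}}\quad(k\in J).
\end{equation}
The penalty keeps an unmasked query at distance one from itself. For $J=\{n+2,\dots,\ell\}$ it plays no role, and $\sum_kw_k\tilde y_k$ is exactly the Gaussian Nadaraya--Watson estimator with bandwidth $h$.

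Softmax ignores terms that do not depend on $k$, so the only nonlinear feature to prepare is $\|\tilde\xb_k\|^2$. One head computes it in all tokens at once, because a positional score can select an entire diagonal of the attention matrix. This gives the following lemma, proved in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
Let $\cM\subset[-b,b]^D$, $h>0$ and $\kappa\ge\max\{2\ell^2,\,1+Db^2,\,2/h\}$. There is a network $\rmT^*_h\in\cT$, with three nonzero heads and all FFNs zero, such that
$\rmT^*_h(\fs)=\sum_{k\in J}w_k\tilde y_k$
for every admissible prompt.
\end{lemma}

\section{Generalization Error Bound}\label{sec:bound}

The hypotheses are those of \citet{shen}.

\begin{assumption}\label{as:x}
The manifold $\cM$ lies in $[-b,b]^D$ and has reach $\tau_\cM>0$, and $\rho_\xb$ is its normalized volume measure.
\end{assumption}

\begin{assumption}\label{as:f}
For some $\alpha\in(0,1]$ and $L,R>0$, almost every $f\sim\rho_f$ is $\alpha$-H\"older with constant $L$ and satisfies $|f|\le R$.
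\end{assumption}

To make all constants explicit, set
\begin{gather*}
r_0=\min\{1,\tau_\cM/4\},\qquad \bar L=\max\{2L,\,2Rr_0^{-\alpha}\},\qquad c_\cM=2^{-d}\omega_d/\vol(\cM),\\
C_0=\bar L^2\bigl(1+2c_\cM^{-2\alpha/d}\bigr),\qquad \Lambda=\max\{2(D+5),\,2\ell,\,\mT+1,\,\kappa,\,b,\,R\}.
\end{gather*}

\begin{theorem}\label{thm}
Under Assumptions~\ref{as:x} and~\ref{as:f}, if $\kappa\ge\kappa_0:=\max\{2\ell^2,1+Db^2\}$, then for all $n,\Gamma\ge1$,
\begin{equation}\label{eq:main}
\cR_n(\hat\rmT)\le C(1+R^2)\LF^2\,\frac{\mT D^2\log(\Lambda\Gamma)}{\Gamma}+2C_0\,n^{-\frac{2\alpha}{d}} .
\end{equation}
\end{theorem}

Specializing the architecture recovers \eqref{eq:source}. In the next statement, $c\ge1$ is any fixed number. It stands for the absolute constants in the $O(\cdot)$ notation of the original theorem.

\begin{corollary}[Theorem 1 of \citealp{shen}]\label{cor}
Under Assumptions~\ref{as:x} and~\ref{as:f}, let $n\ge2$ and
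\[
\mT\le c\,nD,\qquad \LF\le c,\qquad c^{-1}\kappa_*\le\kappa\le c\,\kappa_*,\qquad\text{where }\kappa_*=D^8n^{\frac{4\alpha+2d+8}{2\alpha+d}}b^8R^2 .
\]
Then $\cR_n(\hat\rmT)$ is at most \eqref{eq:source}, with $C_1=1$ and with $C_2$ depending only on $d,\alpha,L,R,\tau_\cM$ and the size parameters $\vol(\cM)$ and $b$. In particular, $C_2$ is independent of $n$, $\Gamma$ and $D$.
\end{corollary}

\begin{remark}[Constants]
The original statement does not list $\vol(\cM)$ or $b$, and its proof treats both as constants. The volume enters there through the $\rho_\xb$-measure of small balls, and $b$ through the covering number. Some dependence on the size of $\cM$ is unavoidable. For large $n$, take a closed plane curve of reach $1$ and length $2n$, cut into $n$ arcs of length $2$. On each arc, let $f$ be an independent uniform sign times the geodesic distance to the nearer endpoint, so that $\alpha=L=R=1$. Given the query, its arc contains no example with probability $(1-1/n)^n\ge1/4$, and its sign is then unobserved. As $\EE f(\xb_{n+1})^2=1/3$, every predictor has risk at least $1/12$, whatever $\Gamma$ is.
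\end{remark}

\section{Roadmap for the Proof of Theorem~\ref{thm}}\label{sec:roadmap}

Assumptions~\ref{as:x} and~\ref{as:f} are in force from now on. We need three estimates, proved in Appendices~\ref{app:approx}--\ref{app:erm}.

\textbf{Approximation Error.} The entropy inequality controls the risk of the comparison network.

\begin{proposition}\label{prop}
The network of Lemma~\ref{lem:net} satisfies
$\cE(\rmT^*_h)\le\bar L^2\bigl[2(c_\cM n)^{-2\alpha/d}+(h^2\log\ell)^\alpha\bigr]$.
\end{proposition}

\textbf{Statistical Error.} Call $\rmT_1,\dots,\rmT_N\in\cT$ a \emph{cover} if every $\rmT\in\cT$ is within $1/\Gamma$ of some $\rmT_j$, uniformly over admissible prompts.

\begin{lemma}\label{lem:cover}
There is a cover with $\log N\le C\LF^2\mT D^2\log(\Lambda\Gamma)$.
\end{lemma}

\begin{lemma}\label{lem:erm}
If there is a cover of size $N$, then for every $\rmT^*\in\cT$,
\[
\cR_n(\hat\rmT)\le2\,\cE(\rmT^*)+\frac{8R^2\log N+12R}{\Gamma}.
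\]
\end{lemma}

\textbf{Combining the Two Errors.}

\begin{proof}[Proof of Theorem~\ref{thm}]
Take $h=\ell^{-2}$. Lemma~\ref{lem:net} applies because $2/h=2\ell^2$. Since $(h^2\log\ell)^\alpha\le n^{-2\alpha}\le n^{-2\alpha/d}$, Proposition~\ref{prop} gives $\cE(\rmT^*_h)\le C_0n^{-2\alpha/d}$. Insert this and Lemma~\ref{lem:cover} into Lemma~\ref{lem:erm}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\kappa_*=D^8n^{2+8/(2\alpha+d)}b^8R^2$ and $\kappa_0\le18n^2D(1+b^2)$. Hence $\kappa\ge\kappa_0$ once $n\ge n_0$, for some $n_0=n_0(d,\alpha,b,R)$. Also $\Lambda/(nD)^{10}$ is bounded in terms of $b$ and $R$. So, with $\xi=nD^3\Gamma^{-1/2}\sqrt{\log(nD\Gamma)}$, the first term of \eqref{eq:main} is at most $a\,\xi^2/(nD^3)$ for some $a=a(b,R)$.

The trivial bound $\cR_n(\hat\rmT)\le4R^2$ settles the case $\xi\ge4R^2$, and it gives $\cR_n(\hat\rmT)\le4R^2n_0/n$ when $n<n_0$. In the remaining case, Theorem~\ref{thm} gives $\cR_n(\hat\rmT)\le16aR^4/n+2C_0n^{-2\alpha/d}$. Both $n^{-1}$ and $n^{-2\alpha/d}$ are at most $n^{-2\alpha/(2\alpha+d)}$, and $\log n\ge\log2$, so \eqref{eq:source} follows.
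\end{proof}

\section{Related Works}\label{sec:related}

The closest work is \citet{shen}, to whom the model, the bound \eqref{eq:source} and the choice of a Gaussian kernel comparator are due. Our positional score modifies the Interaction Lemma of \citet{havrilla}, which \citet{shen} extend. That lemma isolates one pair of tokens per head. Dropping its rank-one projection selects all pairs at a given offset, since shifts act on sinusoidal encodings as rotations \citep{vaswani}. Covering the class by a grid of weights also follows \citet{havrilla} and \citet{shen}.

The other ingredients have precedents as well. Attention is viewed as a kernel smoother by \citet{tsai} and \citet{collins}, and \citet{li} show that a softmax layer can learn the one-nearest-neighbor rule. Inequality \eqref{eq:key} is the standard entropy bound for a Gibbs distribution. The nearest-neighbor rate for noiseless regression is known \citep{kohler,leluc}. Lemma~\ref{lem:erm} is a standard multiplicative Chernoff argument; see \citet[Chapter~11]{gyorfi} for bounds of this kind. Our contribution is to combine these into a complete short proof for the class $\cT$.

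Several later papers treat other architectures and data models. \citet{ching} reach the minimax rate for noisy data on a cube, with few training tasks, by running local polynomial regression in a single-head linear-attention network of logarithmic depth. \citet{seo} treat mixtures of manifolds through tangent-space estimation and local polynomials, also at logarithmic depth. \citet{shen2} extend the wide and shallow construction to anisotropic kernels and noisy labels. \citet{hsu} realize the Gaussian kernel estimator by prompting random transformers, and analyze it through its bias and its deviation from the integral version. To our knowledge, none of these gives a shorter proof of \eqref{eq:source} for $\cT$.

\section{Conclusion and Discussion}\label{sec:conclude}

\textbf{Conclusion.} The generalization bound of \citet{shen} follows from a three-head network, an entropy inequality and a finite cover. The same argument gives the rate $n^{-2\alpha/d}$. Theorem~\ref{thm} also allows $\mT=1$ and $\kappa=\kappa_0$, in which case the statistical term depends on $n$ only logarithmically.

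\textbf{Discussion.} Proposition~\ref{prop} relies on the labels being exact, as they are in the original theorem. This explains why \eqref{eq:main} can fall below the classical lower bound $n^{-2\alpha/(2\alpha+d)}$ \citep{gyorfi}, which concerns noisy labels. With noise, a variance estimate and a larger bandwidth would be needed. Like the original result, ours concerns a global minimizer of the empirical risk and does not address how training finds one.

\appendix

\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:net}}\label{app:net}

\begin{proof}
For an integer $0\le s\le\ell$, let $O_s$ be the planar rotation by $s\pi/(2\ell)$. For $1\le t,k\le\ell$, put
\[
G_s(t,k)=2\ell^2\bigl(\langle\cI_t,O_s\cI_k\rangle-1\bigr)=2\ell^2\Bigl(\cos\frac{(t-k-s)\pi}{2\ell}-1\Bigr).
\]
This vanishes when $t=k+s$. Since $|t-k-s|<2\ell$ and $1-\cos v\ge2v^2/\pi^2$ on $[-\pi,\pi]$, it is at most $-(t-k-s)^2\le-1$ otherwise. Therefore
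\begin{equation}\label{eq:gate}
\ReLU\bigl(\varphi+G_s(t,k)\bigr)=\ReLU(\varphi)\,\one\{t=k+s\}\qquad\text{for every }\varphi\le1 .
\end{equation}
Write a token as $\zb=(\xb,y,u,\cI,1)$, following the rows of \eqref{eq:H}. Because the last coordinate is $1$, each map below is multiplication by a matrix. No head changes $\cI$ or the last coordinate. Set all FFNs to zero, and make blocks 3 and 4 the identity by taking $V=0$.

\smallskip\noindent
$\bullet$ \textbf{Block 1: copying the examples.} Take
\[
Q\zb=(\zero,0,0,\,2\ell^2O_{n+1}^\top\cI,\,1-2\ell^2),\qquad K=I,\qquad V\zb=(\xb,y,-1,\zero,0).
\]
The score is $1+G_{n+1}(t,k)$. By \eqref{eq:gate}, the head adds $(\xb_i,y_i,-1,\zero,0)$ to token $n+1+i$ for $1\le i\le n$, and nothing to the other tokens. Token $k$ now carries $(\tilde\xb_k,\tilde y_k)$.

\smallskip\noindent
$\bullet$ \textbf{Block 2: computing the squared norms.} With $M=1+Db^2$, take
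\[
Q\zb=(\xb/M,0,0,\,2\ell^2\cI,\,-2\ell^2),\qquad K=I,\qquad V\zb=(\zero,0,M,\zero,0).
\]
The score is $\langle\tilde\xb_t,\tilde\xb_k\rangle/M+G_0(t,k)$, and its first term is at most $1$. By \eqref{eq:gate}, each token attends only to itself. The $u$-coordinate of token $k$ becomes $u_k=\|\tilde\xb_k\|^2-\one\{k\ge n+2\}$.

\smallskip\noindent
$\bullet$ \textbf{Block 5: averaging.} Take
\[
Q\zb=h^{-1}(2\xb,0,-1,\zero,0),\qquad K=h^{-1}I,\qquad V\zb=(\zero,y,0,\zero,0).
\]
The score of the pair $(n+1,k)$ is
\[
h^{-2}\bigl(2\langle\xb_{n+1},\tilde\xb_k\rangle-u_k\bigr)=h^{-2}\bigl(\|\xb_{n+1}\|^2+1-\Delta_k\bigr).
\]
The terms independent of $k$ cancel in the softmax, leaving the weights \eqref{eq:w}. Entry $(D+1,n+1)$ was $0$ before this block, so it now equals $\sum_{k\in J}w_k\tilde y_k$.

\smallskip
All matrix entries are at most $\max\{2\ell^2,M,2/h\}\le\kappa$ in absolute value. The output is a convex combination of $y_1,\dots,y_n$ and $0$, so it is bounded by $R$. This last fact holds even for arbitrary $\xb_i\in\RR^D$, since block 2 writes only to the $u$-coordinate. Hence $\rmT^*_h\in\cT$.
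\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:approx}

\begin{proof}
We first check that every token satisfies
\begin{equation}\label{eq:holder}
(\tilde y_k-y_{n+1})^2\le\bar L^2\Delta_k^\alpha .
\end{equation}
If $\Delta_k\ge r_0^2$, this holds because $4R^2\le\bar L^2r_0^{2\alpha}$. If $\Delta_k<r_0^2\le1$, then $k\ge n+2$, so $\tilde y_k=f(\tilde\xb_k)$ and $\Delta_k=\|\tilde\xb_k-\xb_{n+1}\|^2$. The H\"older condition and \eqref{eq:geo} then give \eqref{eq:holder}.

Let $\delta=\min_{i\le n}\|\xb_i-\xb_{n+1}\|$. The denominator in \eqref{eq:w} contains the term $e^{-\delta^2/h^2}$, so $w_k\le e^{(\delta^2-\Delta_k)/h^2}$. Equivalently, $\Delta_k\le\delta^2+h^2\log(1/w_k)$. A distribution on at most $\ell$ points has entropy at most $\log\ell$, and so
\[
\sum_{k\in J}w_k\Delta_k\le\delta^2+h^2\log\ell .
\]
Using \eqref{eq:holder}, Jensen's inequality twice, and subadditivity of $v\mapsto v^\alpha$, we get
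\begin{equation}\label{eq:pointwise}
\bigl(\rmT^*_h(\fs)-y_{n+1}\bigr)^2\le\bar L^2\sum_{k\in J}w_k\Delta_k^\alpha\le\bar L^2\Bigl(\sum_{k\in J}w_k\Delta_k\Bigr)^{\alpha}\le\bar L^2\bigl[\delta^{2\alpha}+(h^2\log\ell)^\alpha\bigr].
\end{equation}
The left side is also at most $4R^2\le\bar L^2r_0^{2\alpha}$. We may therefore replace $\delta$ by $\bar\delta=\min\{\delta,r_0\}$ in the final bound of \eqref{eq:pointwise}.

For $0<r<r_0$, conditioning on $\xb_{n+1}$ and applying \eqref{eq:vol} gives
\[
\PP(\bar\delta>r)\le(1-c_\cM r^d)^n\le e^{-c_\cM nr^d}.
\]
For $r\ge r_0$ the probability is zero. Thus $Z=c_\cM n\bar\delta^d$ satisfies $\PP(Z>z)\le e^{-z}$ for all $z>0$, and $\EE Z^2\le2$. Since $\alpha/d\le1$,
\[
\EE\,\bar\delta^{2\alpha}=(c_\cM n)^{-2\alpha/d}\,\EE Z^{2\alpha/d}\le(c_\cM n)^{-2\alpha/d}(\EE Z^2)^{\alpha/d}\le2(c_\cM n)^{-2\alpha/d}.
\]
Taking expectations in the pointwise bound completes the proof.
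\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

\begin{proof}
Fix the depths of the five FFNs; there are at most $\LF^5$ choices. After padding with zero heads and zero neurons, a network is described by a vector $\theta\in[-\kappa,\kappa]^P$, where
\[
P\le5(3\mT+2\LF)(D+5)^2\le C\LF\mT D^2 .
\]
Fix an admissible prompt. Say that a matrix-valued function $F$ on this cube has \emph{order} $q\ge1$ if
\[
\|F(\theta)\|_\infty\le\Lambda^q\quad\text{and}\quad\|F(\theta)-F(\theta')\|_\infty\le\Lambda^q\|\theta-\theta'\|_\infty\qquad\text{for all }\theta,\theta'.
\]
Every matrix in the network has at most $\Lambda/2$ rows and columns. This gives four rules.
\begin{enumerate}
\item The input \eqref{eq:H}, the weight matrices and the biases have order $1$.
\item A product of factors of orders $q$ and $q'$ has order $q+q'+1$. Indeed, each entry is a sum of at most $\Lambda/2$ terms, each with size and Lipschitz constant at most $2\Lambda^{q+q'}$.
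\item A sum of at most $\Lambda$ terms of order $q$ has order $q+1$.
\item ReLU and softmax preserve the order. For softmax, the outputs $p_i$ lie in $[0,1]$, and row $i$ of the Jacobian has absolute sum $2p_i(1-p_i)\le1$.
\end{enumerate}
Suppose the input $H$ of a block has order $q$. Then $QH$, $KH$ and $VH$ have order $q+2$, the score matrix has order $2q+5$, each head has order $3q+8$, and $H+{\rm MHA}(H)$ has order $3q+9$. Each FFN layer adds $3$ and the last residual sum adds $1$, so the output has order $3q+10+3\LF$. Five iterations starting from $q=1$ show that $\theta\mapsto\rmT_\theta(\fs)$ has order $q_*=243+121(10+3\LF)$, for every admissible $\fs$.

Split $[-\kappa,\kappa]^P$ into $\lceil2\kappa\Gamma\Lambda^{q_*}\rceil^P\le(\Gamma\Lambda^{q_*+2})^P$ cubes of side at most $\Gamma^{-1}\Lambda^{-q_*}$. Two networks with parameters in the same cube differ by at most $1/\Gamma$. Choose one member of $\cT$ from each cube that contains one. Doing this for every choice of depths gives a cover with
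\[
\log N\le5\log\LF+P(q_*+2)\log(\Lambda\Gamma)\le C\LF^2\mT D^2\log(\Lambda\Gamma).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:erm}}\label{app:erm}

\begin{proof}
Fix $j\le N$. The variables $X_\gamma=(\rmT_j(\fs^\gamma)-y^\gamma_{n+1})^2/(4R^2)$ are i.i.d.\ with values in $[0,1]$. Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $\EE e^{-X_\gamma}\le1-\EE X_\gamma/2\le e^{-\EE X_\gamma/2}$. By independence,
\[
S_j:=\sum_{\gamma=1}^\Gamma\Bigl(\tfrac12\EE X_\gamma-X_\gamma\Bigr)=\frac{\Gamma}{8R^2}\bigl(\cE(\rmT_j)-2\cR_{n,\Gamma}(\rmT_j)\bigr)
\]
satisfies $\EE e^{S_j}\le1$. Jensen's inequality then gives $\EE\max_jS_j\le\log\sum_j\EE e^{S_j}\le\log N$.

Replacing $\hat\rmT$ by a member of the cover within $1/\Gamma$ of it changes each squared loss by at most $4R/\Gamma$. Hence
\[
\cE(\hat\rmT)\le2\cR_{n,\Gamma}(\hat\rmT)+\frac{8R^2\max_jS_j+12R}{\Gamma}.
\]
By minimality, $\cR_{n,\Gamma}(\hat\rmT)\le\cR_{n,\Gamma}(\rmT^*)$, and the latter has mean $\cE(\rmT^*)$. Taking the expectation over $\fS$ proves the lemma.
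\end{proof}

\end{document}
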